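\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Minimax Eigenvalue Estimation in Functional Principal Component Analysis on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Available error bounds for the principal components of manifold-indexed functional data are inherited from the estimation of the whole covariance function. We replace them with minimax rates. Let $n$ random functions on a compact $d$-dimensional Riemannian manifold be observed with noise at $N\ge2$ locations each, drawn from an unknown density. When the covariance function and the density are twice continuously differentiable, the minimax rate for a leading eigenvalue is $n^{-1/2}+(nN)^{-8/(d+8)}$ in every dimension. The previous bound was $n^{-1/2}+(nN^2)^{-1/(d+2)}$. In particular, two observations per subject allow root-$n$ estimation if and only if $d\le8$. For a covariance function of smoothness $\alpha$ and a density of smoothness $\gamma>0$, the corresponding condition is $\alpha+\min(\alpha,\gamma)\ge d/2$. The eigenvalue estimator requires four moments, no eigengap and no smoothness of the mean function.
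\end{abstract}

\section{Introduction}\label{sec:intro}

Functional principal component analysis (FPCA) summarizes a random function by the spectrum of its covariance operator. The eigenfunctions are the modes of variation, and the eigenvalues measure the variance carried by each mode. For sparsely observed curves on an interval, these objects are easier to estimate than the covariance function. With two derivatives, eigenvalues can be estimated at the rate $n^{-1/2}$ and eigenfunctions at the rate $n^{-2/5}$ \citep{HallEtAl2006,LiHsing2010}. Components of growing index were studied by \citet{ZhouEtAl2025}, and \citet{YanYao2026} found the minimax rates for the corresponding eigenfunctions and subspaces.

Much less is known for functions indexed by a sphere, a rotation group or another $d$-dimensional manifold. \citet{ImJeon2026} developed kernel-based FPCA on a general compact Riemannian manifold with an unknown sampling density. Their Theorem 3.3 bounds the errors of both eigenvalues and eigenfunctions by the $L^2$ rate of the covariance estimator. With $N$ observations per subject and their choice of bandwidths, this rate is
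\begin{equation}\label{eq:old}
 n^{-1/2}+(nN^2)^{-1/(d+2)}.
\end{equation}
It reaches $n^{-1/2}$ only when $N$ is at least of order $n^{d/4}$.

The closest result on eigenvalues is that of \citet[Corollary 3.13]{ChangHu2026}. They consider curves, possibly manifold-valued, observed at uniformly distributed times on an interval. Under a mixed Sobolev condition of order $\alpha$ on the covariance function, a quadratic correction gives them the rate $n^{-1/2}+(nN)^{-4\alpha/(4\alpha+1)}$. That result concerns a one-dimensional domain and a known sampling density.

In this paper, we find the minimax eigenvalue rate in the model of \citet{ImJeon2026} for every $d$ and every $N\ge2$, with no logarithmic gap. More generally, let the covariance function and the unknown density have H\"older smoothness $\alpha$ and $\gamma$, and put $\beta=\alpha+\min(\alpha,\gamma)$. We show that the minimax rate is
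\begin{equation}\label{eq:new}
 n^{-1/2}+(nN)^{-2\beta/(2\beta+d)}
\end{equation}
whenever $\beta(2\beta+d)>2\alpha d$, which includes all $\gamma\ge\alpha$. For every $\gamma>0$ we identify exactly when root-$n$ estimation from bounded $N$ is possible. For densities with no smoothness we identify the minimax exponent. A companion result shows that the eigenfunction rate does not depend on $\gamma$. The eigenvalue exponent remains open when $\gamma>0$ and $\beta(2\beta+d)\le2\alpha d$, a range outside the model of \citet{ImJeon2026}.

Several ingredients come from the theory of nonlinear functionals. Rates of the form \eqref{eq:new} go back to \citet{BickelRitov1988} and \citet{BirgeMassart1995}, and cubic corrections at low smoothness to \citet{KerkyacharianPicard1996}. Series expansions of an inverse Gram matrix, and mixtures that perturb a density and a regression function together, are due to \citet{RobinsEtAl2008,RobinsEtAl2009}. We estimate polynomials with a separate subsample for each factor, as in \citet{KoltchinskiiLi2023}, and use moment matching in the spirit of \citet{LepskiEtAl1999}. Rough designs are known to slow the estimation of other functionals \citep{AronowLopatto2026,HouLi2026}. The main new step is an estimator for products of arbitrarily many covariance operators. It uses three resolutions and corrects for the unknown density in all factors at once.

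Section~\ref{sec:method} constructs the estimators and Section~\ref{sec:theory} states the results. The proofs are collected in the Supplementary Material.

\section{Methodology}\label{sec:method}

\subsection{Problem setting}

The domain $\cM$ is a smooth, compact, connected Riemannian manifold of dimension $d$, with no boundary and with volume measure $V$. We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\cM,V)$ and also for the integral of a function against a signed measure. Let $X$ be a jointly measurable real process on $\cM$ with mean function $\mu$, covariance function $C$ and covariance operator $\cC$. The eigenvalues of $\cC$ are $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with orthonormal eigenfunctions $\phi_k$. For independent copies $X_i$ of $X$, the data are the locations $s_{ij}$ and the responses
\[
 Y_{ij}=X_i(s_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i.
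\]
The locations are i.i.d.\ with unknown density $f$, and the errors are i.i.d.\ and centered. Unless stated otherwise, $N_i=N\ge2$ for all $i$. We write $m:=nN$.

The estimators use the constants $\alpha>0$, $\gamma\ge0$ and $L\ge1$ of Section~\ref{sec:assumptions}, and a lower bound $\Delta\in(0,1]$ for the eigenvalues of interest. Put
\[
 \beta:=\alpha+\min(\alpha,\gamma).
\]
In the construction and analysis of the estimators we replace $\gamma$ by $\min(\alpha,\gamma)$, so that $\gamma\le\alpha$ and $\beta=\alpha+\gamma$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, $N$ or the distribution within the model.

\subsection{Mathematical preliminaries}

For $a>0$, let $\|g\|_{(a)}$ be the H\"older norm in a fixed finite atlas. It is the sum of the suprema of the derivatives of orders $0,\ldots,\lceil a\rceil-1$ and the H\"older constants, with exponent $a-\lceil a\rceil+1$, of those of highest order. Set $\|g\|_{(0)}:=\|g\|_\infty$.

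Every compact smooth manifold has a finite triangulation by smoothly embedded simplices \citep{Munkres1966}. The part of a simplex where the barycentric coordinate $x_i$ is largest is diffeomorphic to $[0,1]^d$ through $(x_j/x_i)_{j\ne i}$. Hence $\cM$ is a finite union of smoothly embedded unit cubes that overlap in null sets. For dyadic $h\in\{1,1/2,1/4,\ldots\}$, an \emph{$h$-cell} is the image of a dyadic subcube of side $h$. We assign boundaries so that the cells form nested partitions. Let $\cV_h$ consist of the functions that are polynomials of degree at most $\lceil\alpha\rceil$ on each $h$-cell, in the cube coordinates. Let $P_h$ be the orthogonal projection onto $\cV_h$.

Fix a small $\omega\in(0,1/2)$. We use dyadic bandwidths $h\le h_1\le h_0$ with
\begin{equation}\label{eq:bandwidths}
 m^{\omega}\lesssim h_0^{-d}\lesssim m^{1-\omega},\qquad
 h\asymp h_0^{\beta/\alpha},\qquad h_1\asymp(hh_0)^{1/2}.
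\end{equation}
Write $\cV:=\cV_{h_0}$, $P:=P_{h_0}$ and $f_0:=Pf$. Let $F$, $F_0$ and $U$ be multiplication by $f$, $f_0$ and $f-f_0$. Put $B:=F\cC F$, and let $\Gamma=P\Gamma P$ be the inverse of $PFP$ on $\cV$. Since $F^{-1}=\Gamma+F^{-1}(I-F\Gamma)$,
\begin{equation}\label{eq:blocks}
 \cC=H_{00}+F^{-1}H_{10}+H_{01}F^{-1}+F^{-1}H_{11}F^{-1},
\end{equation}
where
\[
 H_{00}:=\Gamma B\Gamma,\qquad H_{10}=H_{01}^*:=(I-F\Gamma)B\Gamma,\qquad
 H_{11}:=(I-F\Gamma)B(I-\Gamma F).
\]
All series below are cut after $r:=\lceil1/\kappa\rceil$ terms. Here $\kappa:=\omega\min(1,\alpha,\gamma)/(8d)$, with $\gamma$ omitted from the minimum when $\gamma=0$.

\subsection{Unbiased estimators and pilot estimators}\label{sec:pilots}

Split the subjects into a fixed, sufficiently large number of folds, each made of $n'\asymp n$ pairs of subjects. With $J:=\lfloor N/2\rfloor$, define for a pair $(i,i')$ the signed measures
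\[
 Z_i^{(a)}:=\frac1J\sum_{(a-1)J<j\le aJ}\bigl(Y_{ij}\delta_{s_{ij}}-Y_{i'j}\delta_{s_{i'j}}\bigr),\qquad a=1,2.
\]
With sums running over one fold, put
\[
 \hat Fy:=\frac1{2n'N}\sum_{i,j}y(s_{ij})\delta_{s_{ij}},\qquad
 \hat By:=\frac1{2n'}\sum_{(i,i')}\ip{y}{Z_i^{(2)}}Z_i^{(1)},
\]
and let $\hat F_0$ be multiplication by $\hat f_0:=P\hat F1$. As bilinear forms, these are unbiased for $F$, $B$ and $F_0$. The differences in $Z_i^{(a)}$ remove $\mu$. The operators $\hat F$ and $\hat B$ return measures, on which multiplications and integral operators with bounded kernels act in the usual way.

Two folds are reserved for pilot estimators. From the first, let $\tilde\Gamma=P\tilde\Gamma P$ be the inverse of $P\hat FP$ on $\cV$, computed after raising its eigenvalues to at least $1/(2L)$. From the same fold, let $\tilde f$ be the histogram on the $h_0$-cells, truncated to $[1/L,L]$, and let $\tilde F$ be multiplication by $\tilde f$.

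Let $h_2$ be the smallest dyadic number not below $\max(h_0,n^{-1/(8d)})$. With $\hat B$ from the second fold, average the kernel of $\tilde\Gamma\hat B\tilde\Gamma$ over products of $h_2$-cells, symmetrize it and truncate it to $[-L,L]$. Call the resulting operator $\tilde\cC$. It satisfies $\tilde\cC=P\tilde\cC P$. Finally, define the following polynomial in $F$:
\[
 \Gamma_r:=\sum_{l=0}^{r-1}(P-\tilde\Gamma FP)^l\,\tilde\Gamma.
\]

\subsection{Estimation of products of covariance operators}\label{sec:chains}

Consider a quantity
\begin{equation}\label{eq:chain}
 \Theta=\ip{x}{T_1\cdots T_p\,y},
\end{equation}
where $x,y\in\cV$ are known and each $T_l$ is either $\cC$ or a known operator $D=PDP$. Known objects may depend on the pilots. We construct $\hat\Theta$ in three steps.

\emph{Step 1.} Substitute \eqref{eq:blocks} for each $\cC$. If $\gamma=0$, keep only $H_{00}$. If $\gamma>0$, replace $F^{-1}$ by
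\[
 \tilde F^{-1}\sum_{l=0}^{r-1}(I-\tilde F^{-1}F_0-\tilde F^{-1}U)^l
\]
and multiply out. Each term consists of \emph{multipliers} $\tilde F^{-1},F_0$ and \emph{main factors} $x,y,D,H_{ab},U$.

\emph{Step 2.} Call the following ends of main factors \emph{open}: both ends of $U$ and of $H_{11}$, the left end of $H_{10}$ and the right end of $H_{01}$. At every other end, $P$ can be attached without changing the factor. Two consecutive main factors, possibly separated by multipliers, form an \emph{open junction} if the ends that face each other are both open. Treat a term with $\nu$ open junctions as follows.
\begin{itemize}
\item If $\nu=0$, keep it unchanged.
\item If $\nu=1$, insert $P_h$ at the open junction.
\item If $\nu=2$, insert $P_{h_1}$ at both open junctions.
\item If $\nu\ge3$, discard it.
\end{itemize}
An inserted projection may stand anywhere among the multipliers of its junction.

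\emph{Step 3.} Replace $\Gamma$ by $\Gamma_r$, write $U=F-F_0$, and multiply out again. Each term is now a product of known operators and of copies of $F$, $B$ and $F_0$. Replace these copies by $\hat F$, $\hat B$ and $\hat F_0$, using a different non-pilot fold for each copy within a term. The sum of the terms is $\hat\Theta$.

\subsection{Estimation of eigenvalues and eigenfunctions}\label{sec:spectral}

The Hilbert--Schmidt norm of $\tilde\cC$ is at most $\Lambda:=LV(\cM)$. It therefore has at most $(8\Lambda/\Delta)^2$ eigenvalues above $\Delta/8$. Choose a point $\tau\in[\Delta/4,\Delta/2]$ farthest from its spectrum, and let $\mathcal O\subset\mathbb C$ be the circle with diameter $[\tau,\Lambda+1]$. By the pigeonhole principle, the distance from $\mathcal O$ to the spectrum is bounded below by a positive constant.

Let $(\tilde\lambda_a,\tilde\phi_a)$, $1\le a\le k_*$, be the eigenpairs of $\tilde\cC$ with $\tilde\lambda_a>\tau$, in decreasing order. Put $R_z:=(z-\tilde\cC)^{-1}$, so that
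\begin{equation}\label{eq:Dz}
 R_z=z^{-1}I+D_z,\qquad D_z:=z^{-2}(\tilde\cC+\tilde\cC R_z\tilde\cC)=PD_zP.
\end{equation}
For $l=0,1$, define
\begin{equation}\label{eq:series}
 E_{l,r}:=\frac1{2\pi\mathrm i}\oint_{\mathcal O}z^l\sum_{p=0}^{r-1}R_z\{(\cC-\tilde\cC)R_z\}^p\,\mathrm dz.
\end{equation}
By \eqref{eq:Dz}, the integrand of $\ip{\tilde\phi_a}{E_{l,r}\tilde\phi_b}$ is a linear combination of quantities \eqref{eq:chain}, once $D_z$ is split into real and imaginary parts. Estimate these as in Section~\ref{sec:chains} and integrate. Let $\hat A_l$ be the real symmetric part of the resulting $k_*\times k_*$ matrix.

With $\varrho(t):=\max(t,1/2)^{-1/2}$, our estimators $\hat\lambda_1\ge\cdots\ge\hat\lambda_{k_*}$ are the eigenvalues of
\[
 \varrho(\hat A_0)\hat A_1\varrho(\hat A_0),
\]
truncated to $[0,\Lambda]$. For $k>k_*$, set $\hat\lambda_k:=0$.

For $\phi_k$ a simpler construction suffices. Take $h_0\asymp m^{-1/(2\alpha+d)}$, and use in \eqref{eq:series} the circle with center $\tilde\lambda_k$ and radius $\Delta/2$. In $E_{0,r}\tilde\phi_k$, replace each $\cC$ by $\Gamma_rB\Gamma_r$ and substitute estimators as in Step 3. Normalizing the result gives $\hat\phi_k$. If this is undefined, let $\hat\phi_k$ be any unit vector.

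\section{Asymptotic theory}\label{sec:theory}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{ass:sampling}
Locations, errors and processes are mutually independent. The density satisfies $1/L\le f\le L$ and $\|f\|_{(\gamma)}\le L$.
\end{assumption}

\begin{assumption}\label{ass:process}
Each of $\sup_t\|C(\cdot,t)\|_{(\alpha)}$, $\E\|X\|_\infty^4$ and $\E\epsilon_{ij}^4$ is at most $L$.
\end{assumption}

Assumptions 3.1 and 3.2 of \citet{ImJeon2026} imply these conditions with $\alpha=\gamma=2$ and some $L$. For fixed $k$, define
\[
 \mathcal R_\lambda:=\inf_{\hat\lambda}\sup\E|\hat\lambda-\lambda_k|,\qquad
 \mathcal R_\phi:=\inf_{\hat\phi}\sup\E\min_\pm\|\hat\phi\pm\phi_k\|_2.
\]
The infima are over all estimators, and the suprema are over distributions satisfying both assumptions and $\lambda_k\ge\Delta$. For $\mathcal R_\phi$ we also require $|\lambda_j-\lambda_k|\ge\Delta$ for all $j\ne k$. In every lower bound, $L$ is sufficiently large and $\Delta$ is sufficiently small, depending only on $\cM$, $\alpha$, $\gamma$ and $k$.

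\subsection{Rates of convergence}

We begin with the upper bound, which allows repeated or nearly repeated eigenvalues.

\begin{theorem}\label{thm:upper}
Under \eqref{eq:bandwidths} and Assumptions~\ref{ass:sampling} and~\ref{ass:process},
\[
 \E\max_{k:\lambda_k\ge\Delta}|\hat\lambda_k-\lambda_k|\lesssim n^{-1/2}+h^\beta+\frac1{mh^{d/2}}.
\]
\end{theorem}

The bandwidth $h$ may be so small that most $h$-cells contain no observation. The next theorem gives the lower bounds.

\begin{theorem}\label{thm:lower}
For every fixed integer $q\ge1$,
\[
 \mathcal R_\lambda\gtrsim n^{-1/2}+m^{-2\beta/(2\beta+d)}+m^{-e_q},\qquad
 e_q:=\frac{(q+1)(\alpha+q\gamma)}{qd+2(\alpha+q\gamma)}.
\]
This holds for arbitrary counts $N_i\ge1$ with $m=\sum_iN_i$. It holds even if $\mu=0$, the errors are standard normal, and $f$ and the sample paths are infinitely differentiable.
\end{theorem}

Together, the two theorems give our main result.

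\begin{corollary}\label{cor:main}
\begin{enumerate}
\item[(i)] If $\beta(2\beta+d)>2\alpha d$, and in particular if $\gamma\ge\alpha$, then
\[
 \mathcal R_\lambda\asymp n^{-1/2}+(nN)^{-2\beta/(2\beta+d)}.
\]
\item[(ii)] If $\gamma>0$ and $N$ is bounded, then $\mathcal R_\lambda=O(n^{-1/2})$ if and only if $\alpha+\min(\alpha,\gamma)\ge d/2$.
\item[(iii)] If $\gamma=0$, then for every fixed $\eta>0$,
\[
 n^{-1/2}+(nN)^{-\alpha/d-\eta}\lesssim\mathcal R_\lambda\lesssim n^{-1/2}+(nN)^{-\alpha/d+\eta}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) cannot hold without some restriction. Let $\alpha<d/2$. At $\gamma=0$ we have $e_q\to\alpha/d<2\alpha/(2\alpha+d)$ as $q\to\infty$. By continuity, $e_q<2\beta/(2\beta+d)$ for some $q$ and all sufficiently small $\gamma>0$. The rate in (i) is then unattainable for bounded $N$. We do not claim that the restriction in (i) is the weakest possible.
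\end{remark}

For eigenfunctions, the expected $d$-dimensional analogue of the rate of \citet{HallEtAl2006} holds whatever the smoothness of the density.

\begin{theorem}\label{thm:functions}
For every $\gamma\ge0$, it holds that $\mathcal R_\phi\asymp n^{-1/2}+(nN)^{-\alpha/(2\alpha+d)}$, and $\hat\phi_k$ attains this rate.
\end{theorem}

\subsection{Case of two derivatives}

Taking $\alpha=\gamma=2$ in Corollary~\ref{cor:main}(i) and Theorem~\ref{thm:functions} gives the rates for the model of \citet{ImJeon2026}.

\begin{corollary}\label{cor:two}
If $\alpha=\gamma=2$, then for all $d\ge1$ and $N\ge2$,
\[
 \mathcal R_\lambda\asymp n^{-1/2}+(nN)^{-8/(d+8)},\qquad
 \mathcal R_\phi\asymp n^{-1/2}+(nN)^{-2/(d+4)}.
\]
\end{corollary}

For $d\le8$, eigenvalues have no phase transition between sparse and dense sampling. For $d>8$, the transition occurs at $N\asymp n^{(d-8)/16}$, far below the threshold $n^{d/4}$ of \eqref{eq:old}. Table~\ref{tab:rates} gives examples.

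\begin{table}[ht]
\centering
\caption{Rates for bounded $N$ and $\alpha=\gamma=2$.}\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
$\cM$ & $d$ & Bound \eqref{eq:old} & $\mathcal R_\phi$ & $\mathcal R_\lambda$\\
\midrule
$\mathbb S^2$ & 2 & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-1/2}$\\
${\rm SO}(3)$ & 3 & $n^{-1/5}$ & $n^{-2/7}$ & $n^{-1/2}$\\
${\rm SO}(4)$ & 6 & $n^{-1/8}$ & $n^{-1/5}$ & $n^{-1/2}$\\
${\rm SO}(5)$ & 10 & $n^{-1/12}$ & $n^{-1/7}$ & $n^{-4/9}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Suppose that the counts $N_i\ge2$ are unequal, with average $\bar N$, and that $n^{-1}\sum_iN_i^2\lesssim\bar N^2$. The latter bound follows from the condition $\max_iN_i\lesssim\bar N$ that \citet{ImJeon2026} impose under equal weights per observation. By the Paley--Zygmund inequality, a fixed proportion of the subjects have $N_i\ge\bar N/2$. Keep $\max(2,\lceil\bar N/2\rceil)$ observations from each of them. Since the lower bounds depend only on $n$ and $\sum_iN_i$, all the minimax rates above hold with $N$ replaced by $\bar N$.
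\end{remark}

\begin{remark}
Our estimators are designed to establish the rates. They are not adaptive to $\alpha$ and $\gamma$, and the number of folds can be large. We have not studied their finite-sample performance.
\end{remark}

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

In Sections~\ref{app:A} and~\ref{app:B}, condition \eqref{eq:bandwidths} and both assumptions are in force, and $\gamma\le\alpha$. The losses are bounded, so we may take $n$ larger than any fixed constant.

\section{Properties of projections and blocks}\label{app:A}

Let $\tn{g}_a$ be the maximum, over the $h_0$-cells, of the H\"older norm of order $a$ of $g$ after the cell is rescaled to the unit cube. Then $\tn{gg'}_a\lesssim\tn g_a\tn{g'}_a$ and $\|g\|_\infty\le\tn g_\gamma\lesssim\tn g_\alpha$. If $g$ is a polynomial of bounded degree on each $h_0$-cell, then $\tn g_\alpha\lesssim\|g\|_\infty$ by equivalence of norms. Put $\Pi:=\Gamma F$, which is a projection onto $\cV$.

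\begin{lemma}\label{lem:proj}
\begin{enumerate}
\item[(a)] If $A=P_{h'}AP_{h'}$ acts separately on each $h'$-cell, then its kernel satisfies
\[
 |A(s,t)|\lesssim\|A\|_\op\,h'^{-d}\,\mathbf 1\{s,t\text{ lie in the same $h'$-cell}\}.
\]
In particular, $P_{h'}$, $\Gamma$ and $\tilde\Gamma$ are uniformly bounded on $L^p$ for $1\le p\le\infty$.
\item[(b)] For $0<a\le\alpha$ and $h'\le h_0$, we have $\|(I-P_{h'})g\|_\infty\lesssim(h'/h_0)^a\tn g_a$.
\item[(c)] For $0<a\le\alpha$, we have $\tn{(I-P)g}_a+\tn{(I-\Pi)g}_a\lesssim h_0^a\|g\|_{(a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the cube coordinates, the density of $V$ is bounded above and away from zero. An orthonormal polynomial basis on an $h'$-cell thus has a fixed number of elements, each bounded by a multiple of $h'^{-d/2}$. This proves (a), since $\|\Gamma\|_\op\le L$ and $\|\tilde\Gamma\|_\op\le2L$.

For (b), subtract a Taylor polynomial on each $h'$-cell and use (a). For (c), Taylor expansion gives $g=g_0+e$ with $g_0\in\cV$ and $\tn e_a\lesssim h_0^a\|g\|_{(a)}$. Then $(I-\Pi)g=e-\Pi e$, and $\tn{\Pi e}_a\lesssim\|\Pi e\|_\infty\lesssim\|e\|_\infty$. The same argument applies to $P$.
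\end{proof}

Assign the \emph{size} $h_0^\alpha$ to $H_{10},H_{01},H_{11}$, and the size $h_0^\gamma$ to $U$. Assign the size $1$ to $H_{00}$, $F_0$, $\tilde F^{-1}$ and any $D=PDP$ with a uniformly bounded kernel.

\begin{lemma}\label{lem:size}
Each of these operators, and its adjoint, has operator norm at most a constant times its size with respect to each of $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\tn\cdot_\gamma$. Moreover, for $b=0,1$,
\begin{equation}\label{eq:fe}
 H_{1b}\,y=fe\quad\text{for some $e$ with}\quad\tn e_\alpha\lesssim h_0^\alpha\|y\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
For $F_0$, $\tilde F^{-1}$ and $U$, use the product inequality and $\tn{f-f_0}_\gamma\lesssim h_0^\gamma$.

The operator $S:=F(I-\Pi)=F-F\Gamma F$ is self-adjoint, and $S$, $\Pi$, $\Pi^*$ are bounded on $L^\infty$ and $L^2$. We have
\[
 H_{00}=\Pi\cC\Pi^*,\qquad H_{10}=S\cC\Pi^*,\qquad H_{01}=\Pi\cC S,\qquad H_{11}=S\cC S.
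\]
Lemma~\ref{lem:proj}(c), applied to $C(\cdot,t)$, shows that $S\cC$ and its adjoint $\cC S$ have kernels bounded by a multiple of $h_0^\alpha$. This gives the bounds on $L^\infty$ and $L^2$.

Since $\|\cC y\|_{(\alpha)}\lesssim\|y\|_\infty$, Lemma~\ref{lem:proj}(c) also gives \eqref{eq:fe}. As $\tn f_\gamma\lesssim1$, the bound in $\tn\cdot_\gamma$ follows for $H_{10}$ and $H_{11}$. The operators $H_{00}$, $H_{01}$ and $D$ take values in $\cV$, where $\tn\cdot_\gamma\lesssim\|\cdot\|_\infty$.
\end{proof}

\section{Proofs for upper bounds}\label{app:B}

\subsection{Lemmas for upper bounds}

For a random function $x$, let $|x|_p$ be the $L^p$ norm of $s\mapsto\{\E x(s)^2\}^{1/2}$. Put
\[
 w(x):=\sup_{\|g\|_\infty\le1}\E\ip gx^2,
\]
where $g$ is deterministic. Minkowski's inequality gives $w(x)\le|x|_1^2$.

\begin{lemma}\label{lem:moments}
Let $\hat A\in\{\hat F,\hat B\}$, and let $x$, $y$ and $\hat A$ be mutually independent. Then
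\begin{align}
 \E\ip x{(\hat F-F)y}^2&\lesssim m^{-1}\E\|xy\|_2^2,\label{eq:varF}\\
 \E\ip x{(\hat B-B)y}^2&\lesssim n^{-1}\{w(x)+|x|_2^2/N\}\{w(y)+|y|_2^2/N\},\label{eq:varB}\\
 \E\ip x{\hat Ay}^2&\lesssim(|x|_1^2+|x|_2^2/m)\,|y|_\infty^2.\label{eq:second}
\end{align}
For deterministic $y\in\cV$,
\begin{equation}\label{eq:vector}
 \E\|P(\hat A-\E\hat A)y\|_2^2\lesssim(n^{-1}+h_0^{-d}/m)\|y\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
Given $x$ and $y$, the variable $\ip x{\hat Fy}$ is an average of order $m$ i.i.d.\ terms. This gives \eqref{eq:varF}.

For a pair $(i,i')$, put $\Xi:=1+\|X_i\|_\infty+\|X_{i'}\|_\infty$ and $g:=(X_i-X_{i'})f/(L\Xi)$. Then $\|g\|_\infty\le1$ and $\E\Xi^4\lesssim1$. Given the two paths, $Z_i^{(1)}$ and $Z_i^{(2)}$ are independent. For deterministic $x$, the variable $\ip x{Z_i^{(a)}}$ has conditional mean $L\Xi\ip gx$ and conditional variance $O(\Xi^2\|x\|_2^2/N)$. Hence, for deterministic $x$ and $y$, we have $\E\ip x{\hat By}=\ip x{By}$ and
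\begin{equation}\label{eq:varBraw}
 \Var\ip x{\hat By}\lesssim n^{-1}\E\bigl[\Xi^4\{\ip gx^2+\|x\|_2^2/N\}\{\ip gy^2+\|y\|_2^2/N\}\bigr].
\end{equation}
Integrating over independent $x$ and $y$ gives \eqref{eq:varB}.

Minkowski's inequality bounds $\E\ip x{Fy}^2$ and $\E\ip x{By}^2$ by a multiple of $|x|_1^2|y|_\infty^2$, so \eqref{eq:second} follows. For \eqref{eq:vector}, sum \eqref{eq:varF} or \eqref{eq:varBraw} over $x$ in an orthonormal basis of $\cV$. Then use $P(s,s)\lesssim h_0^{-d}$ and Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:pilot}
There is an event $\mathcal E$, determined by the pilot folds, with $\P(\mathcal E^c)\lesssim n^{-1/2}$, on which
\[
 \|P-\tilde\Gamma FP\|_\op+\|\tilde\cC-\cC\|_\op+\mathbf 1\{\gamma>0\}\|\tilde f-f\|_\infty\lesssim n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
In a cellwise orthonormal basis, $P(\hat F-F)P$ is block diagonal, with $O(m)$ blocks of fixed size. Each entry is an average of order $m$ independent centered variables whose absolute values and variances are $O(h_0^{-d})$. By Bernstein's inequality and a union bound, $\|P(\hat F-F)P\|_\op\lesssim m^{-\omega/4}$ outside an event of probability $O(m\exp(-cm^{\omega/2}))$, for some $c>0$.

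Condition on a first fold with this property. Since $PFP\ge1/L$ on $\cV$, both $\|\tilde\Gamma-\Gamma\|_\op$ and $\|P-\tilde\Gamma FP\|_\op$ are $O(m^{-\omega/4})$. Testing on normalized cell indicators gives $\|\tilde f-f\|_\infty\lesssim m^{-\omega/4}+h_0^{\min(\gamma,1)}$.

By \eqref{eq:blocks} and Lemma~\ref{lem:size}, the kernel of $\tilde\Gamma B\tilde\Gamma$ is within $O(m^{-\omega/4}+h_0^\alpha)$ of $C$ in $L^2$; here we use the kernel bound for $S\cC$ from the proof of that lemma. Averaging over products of $h_2$-cells is an $L^2$ contraction, and it changes $C$ by $O(h_2^{\min(\alpha,1)})$. By \eqref{eq:varBraw}, each such average of $\tilde\Gamma\hat B\tilde\Gamma$ has variance $O(h_2^{-2d}/n)=O(n^{-3/4})$. Markov's inequality shows that the stochastic $L^2$ error exceeds $n^{-1/8}$ with probability $O(n^{-1/2})$. Symmetrization and truncation do not increase the $L^2$ distance to $C$. All these errors are $O(n^{-\kappa})$.
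\end{proof}

From now on we condition on the pilots and work on $\mathcal E$. Call $\hat F$ and $\hat B$ \emph{singular} factors. The following factors are \emph{regular}: $\hat F_0$; multiplication by a deterministic, uniformly bounded function; and deterministic integral operators with bounded kernels whose absolute row and column integrals are $O(1)$. A \emph{gap} is the string of regular factors between two consecutive singular factors.

\begin{lemma}\label{lem:variance}
Fix $p$. Let $W=\ip x{A_1\cdots A_p\,y}$, where $x,y$ are deterministic with $\|x\|_\infty,\|y\|_\infty\lesssim1$. Suppose that each $A_l$ is regular or singular, that the random factors come from different folds, and that each gap $j$ contains a designated factor $P_{h(j)}$. Put
\[
 Q:=\prod_j\{1+h(j)^{-d}/m\}.
\]
Then $\E W$ is obtained by removing all hats. If $Q\lesssim m$, then $\Var W\lesssim n^{-1}+Q/m$.
\end{lemma}

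\begin{proof}
The designated projections turn measures into functions, so $W$ is well defined. The formula for $\E W$ follows from independence and multilinearity. In particular, $|\E W|\lesssim1$.

We first bound partial products. By \eqref{eq:second}, $|\hat f_0|_\infty^2\lesssim1+h_0^{-d}/m\lesssim1$. Let $R$ be a product of independent regular factors, itself independent of a random function $v$. Minkowski's inequality and the Schur test give
\[
 |Rv|_a+|R^*v|_a\lesssim|v|_a,\qquad a\in\{1,2,\infty\}.
\]
Now let $z$, $R$, $\hat A$ and $v$ be mutually independent, with $\hat A$ singular. The value of $P_{h'}(z\,R\hat Av)$ at $s$ is $\ip{R^*\{zP_{h'}(s,\cdot)\}}{\hat Av}$. Lemma~\ref{lem:proj}(a) and \eqref{eq:second} therefore give
\begin{equation}\label{eq:propagate}
 |P_{h'}(z\,R\hat Av)|_\infty^2\lesssim(1+h'^{-d}/m)\,|z|_\infty^2|v|_\infty^2.
\end{equation}
The same holds for adjoints, because $\hat F^*=\hat F$ and $\hat B^*$ has the law of $\hat B$.

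We now use induction on $p$, the case $p=0$ being trivial. Put $x_l:=(A_1\cdots A_{l-1})^*x$ and $y_l:=A_{l+1}\cdots A_py$. The Efron--Stein inequality \citep[Theorem 3.1]{BoucheronEtAl2013} gives
\[
 \Var W\le\sum_l\E\ip{x_l}{(A_l-\E A_l)y_l}^2.
\]
Only random factors contribute. For such a factor, write $Q=Q_-Q_+$ according to whether the designated projections lie to its left or to its right.

Suppose that $A_l$ is singular. Iterating \eqref{eq:propagate} with $z=1$ gives $|x_l|_\infty^2\lesssim Q_-$ and $|y_l|_\infty^2\lesssim Q_+$. If $A_l=\hat F$, its contribution is $O(Q/m)$ by \eqref{eq:varF}. If $A_l=\hat B$, note that $\ip g{x_l}$ and $\ip g{y_l}$ are shorter products of the same kind whenever $\|g\|_\infty\le1$. By induction,
\[
 w(x_l)+w(y_l)\lesssim1+n^{-1}+Q/m\lesssim1.
\]
By \eqref{eq:varB}, the contribution is at most a multiple of
\[
 n^{-1}(1+Q_-/N)(1+Q_+/N)\le n^{-1}+3Q/m.
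\]

Suppose that $A_l=\hat F_0$. On at least one side of $A_l$, either there is no singular factor, or a designated projection is met before the first singular factor. By symmetry, let this be the left side. Then $x_l$ is a function with $|x_l|_\infty^2\lesssim Q_-$. Either $y_l$ contains no singular factor, or $y_l=R\hat Av$ with $|v|_\infty^2\lesssim Q_+$. In both cases $|P(x_ly_l)|_\infty^2\lesssim Q$, in the second case by \eqref{eq:propagate} with $z=x_l$ and $h'=h_0$. Since $\ip{x_l}{\hat F_0y_l}=\ip{P(x_ly_l)}{\hat F1}$, the contribution is $O(Q/m)$ by \eqref{eq:varF}.
\end{proof}

\begin{lemma}\label{lem:chain}
In \eqref{eq:chain}, let $p$ be fixed, and let $x$, $y$ and the kernels of the operators $D$ be uniformly bounded. Then
\[
 \E(\hat\Theta-\Theta)^2\lesssim n^{-1}+h^{2\beta}+h^{-d}/m^2.
\]
\end{lemma}

\begin{proof}
The number of terms and their lengths are bounded at every step. By \eqref{eq:bandwidths} and $\beta\le2\alpha$,
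\begin{equation}\label{eq:relations}
 h_0^{\alpha+\gamma}\asymp h^\alpha,\qquad h_0^2\lesssim h.
\end{equation}

\emph{Bias from Steps 1 and 3.} If $\gamma=0$, Step 1 changes $\cC$ by $O(h_0^\alpha)=O(h^\beta)$ in operator norm, and no junction is open. If $\gamma>0$, the error in approximating $1/f$ is $(1-f/\tilde f)^r/f$. Also, $\Gamma-\Gamma_r=(P-\tilde\Gamma FP)^r\Gamma$. Both errors are $O(n^{-1})$ in operator norm by Lemma~\ref{lem:pilot}. All other factors are bounded on $L^2$, so these replacements change the result by $O(n^{-1})$.

\emph{Bias from Step 2.} Consider a term with $\nu\ge1$ open junctions. They involve at least $\nu+1$ distinct factors, all from $\{U,H_{10},H_{01},H_{11}\}$. Every factor $U$ comes from some $F^{-1}$ in \eqref{eq:blocks}, and each $F^{-1}$ stands next to an open end of some $H_{ab}$. Hence at least one open junction involves one of $H_{10},H_{01},H_{11}$. The product of all sizes is therefore at most $h_0^{\alpha+\nu\gamma}$.

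If $\nu\ge3$, the discarded term is $O(h_0^{\alpha+3\gamma})=O(h^\alpha h^\gamma)$ by Lemma~\ref{lem:size} and \eqref{eq:relations}.

If $\nu=2$, cut the term at the two insertion points and write it as $\ip{x'}{Ay'}$. With $P^\perp:=I-P_{h_1}$, the insertions change it by
\[
 \ip{P^\perp x'}{P^\perp Ay'}+\ip{P^\perp A^*x'}{P^\perp y'}-\ip{P^\perp x'}{AP^\perp y'},
\]
up to sign. By Lemmas~\ref{lem:proj}(b) and~\ref{lem:size}, each of these is at most a multiple of
\[
 h_0^{\alpha+2\gamma}(h_1/h_0)^{2\gamma}\asymp h_0^{\alpha+\gamma}h^\gamma\asymp h^\beta.
\]

If $\nu=1$, cut the term at the insertion point and write it as $\ip{x'}{y'}$. The error is $\ip{(I-P_h)x'}{(I-P_h)y'}$. After transposing if necessary, $y'=\Phi H_{1b}y''$, where $\|y''\|_\infty\lesssim1$ and $\Phi$ is a product of powers of $1/\tilde f$ and $f_0$. By \eqref{eq:fe},
\[
 y'=\Phi f_0e+\Phi(f-f_0)e,\qquad
 \tn{\Phi f_0e}_\alpha\lesssim h_0^\alpha,\qquad
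 \|\Phi(f-f_0)e\|_\infty\lesssim h_0^{\alpha+\gamma}.
\]
Lemma~\ref{lem:proj} and \eqref{eq:relations} give $\|(I-P_h)y'\|_\infty\lesssim h^\alpha$. The function $x'$ contains a factor of size at most $h_0^\gamma$. Thus $\tn{x'}_\gamma\lesssim h_0^\gamma$ and $\|(I-P_h)x'\|_\infty\lesssim h^\gamma$. The error is again $O(h^\beta)$.

\emph{Variance.} Every monomial of $\Gamma_r$ begins and ends with $P$, and has $P$ on both sides of each $F$. Hence every gap inside a block $H_{ab}$ contains $P$. Every other gap contains a junction of main factors. That junction has an inserted projection if it is open, and a factor $P$ otherwise. So Lemma~\ref{lem:variance} applies to every term, and the final substitution adds no bias.

A gap containing $P$ contributes $O(1)$ to $Q$. The other gaps contain either one $P_h$ or at most two $P_{h_1}$ in total. Since $h_1^{-2d}\asymp h^{-d}h_0^{-d}\lesssim mh^{-d}$, in all cases
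\[
 Q\lesssim1+h^{-d}/m\lesssim m,
\]
where the last bound uses \eqref{eq:relations}. Each term thus has variance $O(n^{-1}+h^{-d}/m^2)$, and so does their sum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The event $\mathcal E^c$ contributes $O(n^{-1/2})$. On $\mathcal E$, Weyl's inequality shows that exactly $k_*$ eigenvalues of $\cC$ lie inside $\mathcal O$, including all those that are at least $\Delta$. Put
\[
 E_l:=\frac1{2\pi\mathrm i}\oint_{\mathcal O}z^l(z-\cC)^{-1}\,\mathrm dz=\sum_{k\le k_*}\lambda_k^l\,\phi_k\otimes\phi_k,
 \qquad A_l:=\bigl(\ip{\tilde\phi_a}{E_l\tilde\phi_b}\bigr)_{a,b\le k_*}.
\]
Since $\|R_z\|_\op\lesssim1$ on $\mathcal O$, the Neumann series and Lemma~\ref{lem:pilot} give
\begin{equation}\label{eq:neumann}
 \|E_l-E_{l,r}\|_\op\lesssim n^{-1},\qquad\|A_0-I\|_\op\lesssim n^{-\kappa}.
\end{equation}
In particular, $\varrho(A_0)=A_0^{-1/2}$. With $G:=(\ip{\phi_k}{\tilde\phi_a})_{k,a\le k_*}$, we have
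\[
 A_0=G^\top G,\qquad A_1=G^\top\operatorname{diag}(\lambda_1,\ldots,\lambda_{k_*})G.
\]
The matrix $GA_0^{-1/2}$ is orthogonal. The eigenvalues of $\varrho(A_0)A_1\varrho(A_0)$ are therefore $\lambda_1,\ldots,\lambda_{k_*}$.

The kernel of $\tilde\cC$ is bounded by $L$. By the Cauchy--Schwarz inequality, the functions $\tilde\phi_a=\tilde\cC\tilde\phi_a/\tilde\lambda_a\in\cV$ and the kernels of $D_z$, $z\in\mathcal O$, are uniformly bounded. Also $k_*\lesssim1$. Lemma~\ref{lem:chain} and \eqref{eq:neumann} give, in the Frobenius norm,
\[
 \E\|\hat A_l-A_l\|_{\rm F}\lesssim n^{-1/2}+h^\beta+m^{-1}h^{-d/2},\qquad l=0,1.
\]
The function $\varrho$ is bounded and Lipschitz, so it is Lipschitz on symmetric matrices in the Frobenius norm. Since $\|A_1\|_\op\le\Lambda$,
\[
 \|\varrho(\hat A_0)\hat A_1\varrho(\hat A_0)-\varrho(A_0)A_1\varrho(A_0)\|_{\rm F}
 \lesssim\|\hat A_0-A_0\|_{\rm F}+\|\hat A_1-A_1\|_{\rm F}.
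\]
Weyl's inequality completes the proof. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:functions}}

On $\mathcal E$, the circle centered at $\tilde\lambda_k$ stays at distance at least $\Delta/4$ from both spectra, and $\lambda_k$ is the only eigenvalue of $\cC$ inside it. Hence $E_{0,r}\tilde\phi_k$ is within $O(n^{-1})$ of $v:=\ip{\phi_k}{\tilde\phi_k}\phi_k$, and $\|v\|_2\ge1/2$. Replacing $\cC$ by $\Gamma_rB\Gamma_r$ adds an error $O(h_0^\alpha+n^{-1})$.

The random factors occur only as $P\hat FP$ and $P\hat BP$. Replace them by their means one at a time, using independence and \eqref{eq:vector}. The unnormalized estimator $\hat v$ then satisfies
\[
 \E\|\hat v-v\|_2^2\lesssim h_0^{2\alpha}+n^{-1}+h_0^{-d}/m\asymp n^{-1}+m^{-2\alpha/(2\alpha+d)}.
\]
Normalization multiplies the error by at most $2/\|v\|_2\le4$. \qed

\section{Proofs for lower bounds and minimax rates}

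\subsection{A family of submodels}

Here the counts are arbitrary and $m=\sum_iN_i\ge n$. Choose a chart in which $V$ is Lebesgue measure. It is obtained from any chart by replacing the first coordinate with the integral of the volume density along that coordinate. Fix a small closed cube in this chart and a smooth function $g_0$ that equals $1$ on the cube and has small support.

Divide the cube into $K$ congruent subcubes, where $K$ is a large $d$th power. Fix smooth functions $\psi\ne0$ and $\chi$, compactly supported in $(0,1)^d$, such that
\[
 0\le\psi\le1,\qquad|\chi|\le1,\qquad\int\chi=0,\qquad\chi=1\text{ on }\operatorname{supp}\psi.
\]
Let $\psi_l$ and $\chi_l$ be their rescaled copies on subcube $l$, with unchanged heights. Then $\int\psi_l\,\mathrm dV=c_1/K$ and $\int\psi_l^2\,\mathrm dV=c_2/K$ for constants $c_1,c_2>0$.

Put $a:=K^{-\alpha/d}$ and $b:=K^{-\gamma/d}/2$. For $\pi\in[0,1]^K$ and $\theta\in\{-1,0,1\}^K$, take standard normal errors and
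\[
 f=\frac{1+b\sum_l\pi_l\chi_l}{V(\cM)},\qquad
 X_i=\xi_i\Bigl(g_0+a\sum_l\zeta_{il}\psi_l\Bigr).
\]
The $\xi_i$ and $\zeta_{il}$ are independent signs with $\E\xi_i=0$ and $\E\zeta_{il}=\theta_l$. Both assumptions hold for large $L$. With $g_\theta:=g_0+a\sum_l\theta_l\psi_l$,
\[
 \cC=g_\theta\otimes g_\theta+a^2\sum_l(1-\theta_l^2)\,\psi_l\otimes\psi_l.
\]
Thus $\lambda_1$ is bounded away from zero, and with $\bar\theta:=K^{-1}\sum_l\theta_l$,
\begin{equation}\label{eq:lambda}
\begin{aligned}
 \lambda_1&\le\|g_0\|_2^2+c_2a^2/K&&\text{if }\theta=0,\\
 \lambda_1&=\|g_0\|_2^2+2c_1a\bar\theta+c_2a^2&&\text{if }\theta\in\{-1,1\}^K.
\end{aligned}
\end{equation}

It suffices to treat $k=1$. For general $k$, add $k-1$ fixed smooth functions multiplied by independent fair signs. Give them large, distinct norms, and supports disjoint from each other and from the rest of the construction. This moves the target to position $k$ and does not increase the information in the data.

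We may also reveal the $\xi_i$. The responses then reduce to the variables $\xi_iY_{ij}-g_0(s_{ij})$, which equal $a\sum_l\zeta_{il}\psi_l(s_{ij})$ plus standard normal noise. Let $m_l$ be the number of locations in subcube $l$. For every $\pi$, it is binomial with $m$ trials and the same success probability, which is at most $1/K$.

We use two elementary facts. First, let $p_v$ be the density of the equal mixture of $N(v,I)$ and $N(-v,I)$. The mixture with weights $(1\pm t)/2$ has density $p_v(1+tT)$, where $T(z):=\tanh(v^\top z)$. Under $p_v$,
\begin{equation}\label{eq:tanh}
 \E T=0,\qquad\E T^2\le\min(1,\|v\|^2+\|v\|^4)\le2\|v\|^2.
\end{equation}
Second, suppose that $\lambda_1\le c$ with probability at least $0.9$ under one prior, and $\lambda_1\ge c+s$ with probability at least $0.9$ under another. If the two marginal laws of the data are within $1/2$ in total variation, then $\mathcal R_\lambda\gtrsim s$. Indeed, comparing $\hat\lambda$ with $c+s/2$ shows that the two probabilities of $|\hat\lambda-\lambda_1|\ge s/2$ sum to at least $0.3$.

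\subsection{Proof of Theorem~\ref{thm:lower}}

We prove the bounds $n^{-1/2}$, $m^{-4\alpha/(4\alpha+d)}$ and $m^{-e_q}$. This suffices because $2\beta/(2\beta+d)$ equals $4\alpha/(4\alpha+d)$ when $\gamma\ge\alpha$, and equals $e_1$ when $\gamma\le\alpha$.

\emph{The term $n^{-1/2}$.} Take $X=\xi g_0$, where $\xi\in\{-1,0,1\}$ is symmetric and $\P(\xi\ne0)$ is either $1/2$ or $1/2+cn^{-1/2}$. The eigenvalues differ by order $n^{-1/2}$. The Kullback--Leibler divergence is $O(c^2)$ even if the paths are observed, so a small $c$ gives the bound.

\emph{The term $m^{-4\alpha/(4\alpha+d)}$.} We may assume $\alpha<d/4$, since otherwise this term is at most $n^{-1/2}$. Take $\pi=0$, and compare $\theta=0$ with the uniform prior on $\{-1,1\}^K$. Since $K^{-1/2}=o(a)$, Chebyshev's inequality and \eqref{eq:lambda} give a separation $s\asymp a^2$.

Given the locations, the likelihood ratio of $\theta$ to $0$ is $\prod_{i,l}(1+\theta_lT_{il})$. By \eqref{eq:tanh}, under $\theta=0$ the $T_{il}$ are independent and centered. Their variances $t_{il}$ are at most $2a^2$ times the number of locations of subject $i$ in subcube $l$. After averaging over $\theta_l$, the factor for subcube $l$ has second moment
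\[
 \frac12\prod_i(1+t_{il})+\frac12\prod_i(1-t_{il}).
\]
This equals $1$ if $m_l\le1$, and it is always at most $\cosh(\sum_it_{il})\le\exp(2a^4m_l^2)$. The Kullback--Leibler divergence is at most the logarithm of the second moment of the likelihood ratio. Averaging over the locations, it is therefore bounded by
\[
 4a^4\sum_l\E\{m_l(m_l-1)\}\le4a^4m^2/K.
\]
This is small when $K$ is a large multiple of $m^{2d/(4\alpha+d)}$. For this choice, $a^2\asymp m^{-4\alpha/(4\alpha+d)}$.

\emph{The term $m^{-e_q}$.} Put $\sigma:=\alpha+q\gamma$. We may assume $\sigma<d/2$, since otherwise $e_q\ge1/2$. Draw $(\pi_l,\vartheta_l)$ independently over $l$ with
\[
 \P\{\pi_l=j/q,\ \vartheta_l=(-1)^j\}=c_b\binom qj\frac1{1+bj/q},\qquad 0\le j\le q,
\]
where $c_b\asymp1$ is the normalizing constant. The two priors take $\theta=\vartheta$ and $\theta=-\vartheta$. For smooth $g$, the mean value theorem for finite differences gives
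\begin{equation}\label{eq:difference}
 \E\{\vartheta_l(1+b\pi_l)g(\pi_l)\}=c_b\sum_{j=0}^q(-1)^j\binom qjg(j/q)=c_b(-1/q)^qg^{(q)}(t)
\end{equation}
for some $t\in[0,1]$. Taking $g(t)=(1+bt)^{-1}$ shows that $\E\vartheta_l\asymp b^q$. As $q\gamma<d/2$, we have $K^{-1/2}=o(b^q)$. Chebyshev's inequality and \eqref{eq:lambda} give a separation $s\asymp ab^q\asymp K^{-\sigma/d}$.

The locations have the same marginal law under both priors. Given the locations, the subcubes are independent, and the posterior mean of $\vartheta_l$ is
\[
 \eta_l=\frac{\E[\vartheta_l\prod_u\{1+b\pi_l\chi_l(u)\}]}{\E[\prod_u\{1+b\pi_l\chi_l(u)\}]}.
\]
The products run over the $m_l$ locations $u$ in subcube $l$. The responses in that subcube have conditional density $p_v(1\pm\eta_lT)$ under the two priors, where $v=(a\psi_l(u))_u$. By \eqref{eq:tanh}, the squared Hellinger distance between these densities is
\[
 2\int p_v\bigl(1-\sqrt{1-\eta_l^2T^2}\bigr)\le4\eta_l^2\|v\|^2\le4a^2m_l\eta_l^2.
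\]

This distance vanishes unless some location lies in $\operatorname{supp}\psi_l$. In that case, one factor of the product is $1+b\pi_l$. The others form a polynomial $g(\pi_l)$ of degree at most $m_l-1$, with $|g^{(q)}|\le(m_lb)^q(3/2)^{m_l}$ on $[0,1]$. The denominator of $\eta_l$ is at least $2^{-m_l}$. By \eqref{eq:difference},
\[
 |\eta_l|\lesssim b^qm_l^q3^{m_l}\,\mathbf 1\{m_l>q\}.
\]
Since $\P(m_l=j)\le(m/K)^j/j!$, for $K\ge m$ the total squared Hellinger distance is at most a multiple of
\[
 Ka^2b^{2q}\sum_{j>q}j^{2q+1}9^j\frac{(m/K)^j}{j!}\lesssim m^{q+1}K^{-q-2\sigma/d}.
\]
Take $K$ to be a large multiple of $m^{(q+1)d/(qd+2\sigma)}$. Then $K\ge m$, the distance is small, and $K^{-\sigma/d}\asymp m^{-e_q}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:functions}}

Take $\pi=0$ and $\theta\in\{-1,1\}^K$, so that $\phi_1=g_\theta/\|g_\theta\|_2$. All $g_\theta$ have norms of order one and agree with $g_0$ outside the cube, where $g_0$ is not identically zero. Let $t$ be the distance between $g_\theta/\|g_\theta\|_2$ and $\pm g_{\theta'}/\|g_{\theta'}\|_2$. Restricting to the outside of the cube gives $\bigl|\,\|g_\theta\|_2^{-1}\mp\|g_{\theta'}\|_2^{-1}\bigr|\lesssim t$. It follows that $\|g_\theta-g_{\theta'}\|_2\lesssim t$.

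The Varshamov--Gilbert lemma \citep[Lemma 2.9]{Tsybakov2009} provides at least $2^{K/8}$ sign vectors at mutual Hamming distance at least $K/8$. Their eigenfunctions are separated by a multiple of $a$, and their pairwise Kullback--Leibler divergences are at most $2ma^2$. With $K$ a large multiple of $m^{d/(2\alpha+d)}$, Fano's inequality gives $\mathcal R_\phi\gtrsim m^{-\alpha/(2\alpha+d)}$.

Next take $X=\xi g_0+\xi'g_1$, where $g_1$ is smooth, has support disjoint from that of $g_0$, and satisfies $\|g_1\|_2=\|g_0\|_2/2$. Let the fair signs $\xi,\xi'$ have correlation $0$ or $cn^{-1/2}$. The leading eigenfunctions differ by an angle of order $n^{-1/2}$, and the divergence is $O(c^2)$. Hence $\mathcal R_\phi\gtrsim n^{-1/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

For small $\omega$, take $h_0\asymp\max\{m^{-2\alpha/(\beta(2\beta+d))},m^{-(1-\omega)/d}\}$. Theorem~\ref{thm:upper} gives
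\[
 \mathcal R_\lambda\lesssim n^{-1/2}+m^{-2\beta/(2\beta+d)}+m^{-(1-\omega)\beta^2/(\alpha d)}.
\]
If $\beta(2\beta+d)>2\alpha d$, the last term is dominated by the second for small $\omega$. With Theorem~\ref{thm:lower}, this proves (i).

If $\gamma>0$ and $\beta\ge d/2$, then $\beta(2\beta+d)\ge2\beta d>2\alpha d$, and (i) gives the rate $n^{-1/2}$. If $\beta<d/2$, Theorem~\ref{thm:lower} excludes this rate for bounded $N$. This proves (ii).

If $\gamma=0$, then $\beta=\alpha$ and $2\alpha/(2\alpha+d)\ge\min(1/2,\alpha/d)$. The display gives the upper bound in (iii). The lower bound follows because $e_q\to\alpha/d$ as $q\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem[Aronow and Lopatto(2026)]{AronowLopatto2026} Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

\bibitem[Bickel and Ritov(1988)]{BickelRitov1988} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. {\it Sankhy\=a, Series A}, \textbf{50}, 381--393.

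\bibitem[Birg\'e and Massart(1995)]{BirgeMassart1995} Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\it Annals of Statistics}, \textbf{23}, 11--29.

\bibitem[Boucheron et al.(2013)]{BoucheronEtAl2013} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\bibitem[Chang and Hu(2026)]{ChangHu2026} Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: Estimation and minimax rates. arXiv:2612.00697.

\bibitem[Hall et al.(2006)]{HallEtAl2006} Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. {\it Annals of Statistics}, \textbf{34}, 1493--1517.

\bibitem[Hou and Li(2026)]{HouLi2026} Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

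\bibitem[Im and Jeon(2026)]{ImJeon2026} Im, C. J. and Jeon, J. M. (2026). Functional principal component analysis for manifold-indexed data. arXiv:2606.31465.

\bibitem[Kerkyacharian and Picard(1996)]{KerkyacharianPicard1996} Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\it Annals of Statistics}, \textbf{24}, 485--507.

\bibitem[Koltchinskii and Li(2023)]{KoltchinskiiLi2023} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem[Lepski et al.(1999)]{LepskiEtAl1999} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields}, \textbf{113}, 221--253.

\bibitem[Li and Hsing(2010)]{LiHsing2010} Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. {\it Annals of Statistics}, \textbf{38}, 3321--3351.

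\bibitem[Munkres(1966)]{Munkres1966} Munkres, J. R. (1966). {\it Elementary Differential Topology} (revised ed.). Princeton University Press.

\bibitem[Robins et al.(2008)]{RobinsEtAl2008} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections}, \textbf{2}, 335--421.

\bibitem[Robins et al.(2009)]{RobinsEtAl2009} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electronic Journal of Statistics}, \textbf{3}, 1305--1321.

\bibitem[Tsybakov(2009)]{Tsybakov2009} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem[Yan and Yao(2026)]{YanYao2026} Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

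\bibitem[Zhou et al.(2025)]{ZhouEtAl2025} Zhou, H., Wei, D. and Yao, F. (2025). Theory of functional principal component analysis for discretely observed data. arXiv:2209.08768.

\end{thebibliography}
\end{document}
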